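# DeltaGrad revisited: A short convergence proof and a sharp step size limit

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaGrad updates a model after $r$ of its $n$ training samples are deleted. It evaluates the full gradient once every $T_0$ iterations, and estimates it in between by L-BFGS with history size $m$. Its main theorem states that, for $\mu$-strongly convex, $L$-smooth losses and step size $\eta\le 2/(L+\mu)$, the result is within $o(r/n)$ of exact retraining. We show that this is false as stated: it can fail whenever $T_0\ge2$ and $\eta LT_0>2$. Under the condition $\eta L\max(T_0,m+1)<2$, we prove the stronger bound $O(\rho^t\,r/n)$, with $\rho<1$, in about a page. The proof needs neither a burn-in nor the strong independence assumption, and it extends to SGD.

## 1 Introduction

Deleting a few samples from a training set should not cost as much as training again. The DeltaGrad algorithm of Wu, Dobriban and Davidson (2020), cited below as WDD, saves work by replaying the cached training run with cheap quasi-Newton corrections. Its guarantee is an error of smaller order than the deleted fraction $r/n$.

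The original proof is long because it tries to show that the L-BFGS matrix is close to the Hessian. It uses an independence assumption on the iterates, an induction over BFGS updates, and a second induction that alternates between bounds on matrices and bounds on iterates.

The matrix need not be close to the Hessian, and our proof never compares the two. It rests on one observation: by the secant equation, *one period of DeltaGrad is, up to a small error, one preconditioned gradient step*. The textbook descent inequality then gives convergence.

That step can have size nearly $\eta T_0$, which exposes a missing hypothesis. **The theorem of WDD cannot be proved as printed, because it is false.** We give a counterexample satisfying all of its assumptions, and we prove its conclusion under one added step size condition. When $T_0>m$, as in the logistic regression experiments of WDD, the condition is $\eta LT_0<2$, and the constant 2 cannot be increased.

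### 1.1 Related work

The closest work is WDD itself, and we know of no other proof or correction of its theorem. Its Hessian approximation argument is adapted from Conn, Gould and Toint (1991), whose result concerns the symmetric rank-one update rather than BFGS. FedRecover (Cao et al., 2023) uses a similar scheme in federated learning, and assumes a bound on the L-BFGS error.

The ingredients of our proof are known. Several gradient steps on a quadratic collapse into one step, preconditioned by a geometric sum of matrices. Charles and Konečný (2020) use this for local update methods, and D'Orazio et al. (2026) for surrogate losses. Woodworth et al. (2023) relate quadratic proxies to preconditioning. Analyzing L-BFGS through spectral bounds goes back to Liu and Nocedal (1989), and the descent argument to Polyak (1963).

Neel et al. (2021) compare unlearning and retraining through their common minimizer, as we do. Van Waerebeke et al. (2026) use the balance of deleted and retained gradients at a minimizer.

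**Contributions.**

1. **Short proof**: We bound the error of DeltaGrad by $C\rho^t\,r/n$ at every iteration (Theorem 1).
2. **Counterexample**: We show that the added condition on $\eta LT_0$ cannot be dropped (Theorem 2).
3. **SGD**: We obtain the mini-batch guarantee by the same argument (Theorem 3).

## 2 Algorithms

### 2.1 Setup

Let $F_1,\dots,F_n:\mathbb R^p\to\mathbb R$ be the sample losses, $R$ the set of $r$ deleted indices, and $\epsilon=r/n$. Write $F$, $F^R$ and $F^U$ for the average loss over all, deleted and remaining samples, so that
$$F=(1-\epsilon)F^U+\epsilon F^R .$$
Gradient descent with step size $\eta$ from a common point $w_0$ produces the iterates $w_t$ on $F$ and $w^U_t$ on $F^U$. The first sequence is cached, and the second is the target. Norms are Euclidean.

### 2.2 The DeltaGrad algorithm

DeltaGrad produces iterates $w^I_t$, starting from $w^I_0=w_0$. Put
$$s_t=w^I_t-w_t,\qquad y_t=\nabla F(w^I_t)-\nabla F(w_t).$$
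Given a burn-in length $j_0$ and a period $T_0$, iteration $j$ is *exact* if $j\le j_0$ or $T_0$ divides $j-j_0$. We write $j'$ for the next exact iteration, and call $j,\dots,j'-1$ a *block*. For $t$ in this block, the update is
$$w^I_{t+1}=w^I_t-\frac{\eta}{1-\epsilon}\Big[\nabla F(w_t)+\hat y_t-\epsilon\nabla F^R(w^I_t)\Big],\qquad 
\hat y_t=\begin{cases}y_j,&t=j,\\ B_js_t,&t>j.\end{cases}\tag{1}$$

The quasi-Hessian $B_j$ is built from the pairs $(s,y)$ of the last $m$ exact iterations, ending with $(s_j,y_j)$. One starts from $\sigma I$, where $\sigma=y^\top s/s^\top s$ for one of these pairs (it does not matter which). One then applies, oldest pair first,
$$B\ \mapsto\ B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{y^\top s}.\tag{2}$$
Pairs with $s=0$ are skipped, and we set $B_j=LI$ if none remain. If every iteration is exact, (1) produces $w^U_t$.

### 2.3 Convergence rate for strongly convex objectives

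WDD make the following five assumptions.

**Assumption 1** (Few deletions). $r/n\le\delta$ for a small constant $\delta>0$.

**Assumption 2** (Strong convexity and smoothness). Every $F_i$ is $\mu$-strongly convex and $L$-smooth, and $0<\eta\le2/(L+\mu)$.

**Assumption 3** (Bounded gradients). $\|\nabla F_i(w_t)\|\le c_2$ for all $i,t$.

**Assumption 4** (Lipschitz Hessian). $\nabla^2F$ is $c_0$-Lipschitz.

**Assumption 5** (Strong independence). For each history $j_1,\dots,j_m$ used by the algorithm, the least singular value of $[s_{j_1},\dots,s_{j_m}]/\max_k\|s_{j_k}\|$ is at least $c_1>0$.

Theorem 1 of WDD asserts that these imply $\|w^U_t-w^I_t\|=o(r/n)$ for large $t$. The estimate at the end of its proof has the form $O(\epsilon\rho^t+\epsilon^2)$.

#### 2.3.1 Results

Except in Theorem 2, constants depend only on $\mu,L,c_0,c_2,\eta,T_0,m$. In particular, they do not depend on $n,r,p,j_0$ or $t$.

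**Theorem 1** (Convergence of DeltaGrad). *Suppose that*
$$\eta L\max(T_0,\,m+1)<2.\tag{3}$$
*There are constants $\delta,C>0$ and $\rho\in(0,1)$ such that, under Assumptions 1–4, for all $j_0,t\ge0$,*
$$\|w^U_t-w^I_t\|\le C\rho^t\,\frac rn .$$

Thus the error is $o(r/n)$ as $t\to\infty$, uniformly in $r/n\le\delta$, with no residual term of order $\epsilon^2$. The proof is in Appendix A.2.2.

The proof also shows that $s_t$ converges. If the limit is nonzero and $m,p\ge2$, the history becomes nearly rank one and Assumption 5 fails. It therefore matters that we do not use this assumption.

Without (3), the same proof gives a weaker bound.

**Proposition 1** (Long burn-in). *There are constants $\delta,C>0$, $K\geq1$ and $\rho\in(0,1)$ such that, under Assumptions 1–4, for all $t\ge j_0$,*
$$\|w^U_t-w^I_t\|\le C\rho^{j_0}K^{t-j_0}\,\frac rn .$$

So the $o(r/n)$ conclusion holds for all $\eta\le 2/(L+\mu)$, $T_0$ and $m$ if the burn-in occupies a large enough fixed fraction of the run. No burn-in of fixed length suffices.

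**Theorem 2** (Failure above the threshold). *Fix $T_0\ge2$, $j_0\ge m\ge1$, and $\eta,L$ with $2/T_0<\eta L<2$. There are positive $\mu,c_1,c_2,c_3,\delta,t_0$ with the following property. Whenever $1\le r\le\delta n$, there are smooth losses on $\mathbb R^2$ and a starting point satisfying Assumptions 1–5, with $c_0=0$, for which*
$$\|w^U_t-w^I_t\|\ge c_3\,\frac rn$$
*at every exact iteration $t\ge t_0$. If $T_0=2$, this holds at every $t\ge t_0$.*

The proof is in Appendix A.2.3. The example also meets the condition on $j_0$ and $T_0$ imposed in Appendix A.2.4 of WDD, whose left side is a multiple of $c_0$.

The faulty step in WDD is the quasi-Hessian approximation bound in their Appendix A.2.3. For $c_0=0$ it says that L-BFGS returns the Hessian exactly, which (12) below contradicts. Its derivation bounds the inner product of a secant residual with an *earlier* vector of the history, then applies that bound to the *current* vector.

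## 3 Extension to SGD

At iteration $t$, draw a mini-batch $\mathcal B_t$ of $S$ independent uniform indices. Independence is also what the concentration bounds of WDD require. Put
$$f_t=\frac1S\sum_{i\in\mathcal B_t}F_i,\qquad d_t=\frac1S\sum_{i\in\mathcal B_t}1_{i\in R}\,F_i,\qquad \epsilon_t=\frac1S\sum_{i\in\mathcal B_t}1_{i\in R}.$$
The stochastic algorithm replaces $F,\ \epsilon F^R,\ \epsilon$ by $f_t,\ d_t,\ \epsilon_t$ in the training run, in $y_t$, and in (1). A step with $\epsilon_t=1$ leaves $w^I_t$ unchanged. Retraining uses the same mini-batches, with every iteration exact.

### 3.1 Convergence rate for strongly convex objectives

**Theorem 3** (Convergence with mini-batches). *Assume (3). There are constants $\delta,C,S_0>0$ and $\rho\in(0,1)$ such that the following holds under Assumptions 1–4, for $S\ge S_0$. With probability at least $1-2Te^{-2\sqrt S}$, for all $t\le T$,*
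$$\|w^U_t-w^I_t\|\le C\big(\epsilon\rho^t+\sqrt\epsilon\,S^{-1/4}+S^{-1/2}\big).$$

The last two terms are $O((\epsilon+S^{-1/4})^{3/2})$. Under (3), we therefore recover the rate $o(r/n+S^{-1/4})$ of Theorem 2 of WDD, with only one of its three failure probability terms. The proof is in Appendix A.3.

## 4 Conclusion

DeltaGrad converges because each period is approximately a descent step, and it can oscillate when that step is too long. For $T_0>m$, Theorems 1 and 2 place the threshold for a guarantee valid at all condition numbers at $\eta LT_0=2$. We have not settled the endpoint itself, or the range $2/(m+1)\le\eta L\le2/T_0$ when $2\le T_0\le m$. The counterexample concerns worst-case, long-run behavior, and does not conflict with the experiments of WDD.

---

# Appendix

## A Mathematical details

### A.1 Preliminaries

Let $f$ be $\mu$-strongly convex and $L$-smooth, with minimum $f^*$ at $x^*$. We use the following textbook facts (see, e.g., Nesterov, 2004, §2.1).

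- **(F1)** $f(x+d)\le f(x)+\nabla f(x)^\top d+\frac L2\|d\|^2$.
- **(F2)** $\mu^2\|x-x^*\|^2\le2\mu(f(x)-f^*)\le\|\nabla f(x)\|^2\le2L(f(x)-f^*)\le L^2\|x-x^*\|^2$.
- **(F3)** If $y=\nabla f(x+s)-\nabla f(x)$, then $\mu\|s\|^2\le y^\top s\le L\|s\|^2$ and $\|y\|^2\le L\,y^\top s$.
- **(F4)** For $\eta\le2/(L+\mu)$, the map $x\mapsto x-\eta\nabla f(x)$ is $q$-Lipschitz, where $q=1-\eta\mu$.

Let $w^*$ and $u^*$ minimize $F$ and $F^U$, and take $\delta\le1/2$. Assumption 3 at $w_0$ gives $\|w_0-w^*\|\le c_2/\mu$, hence $\nabla F_i(w^*)=O(1)$. It follows that $\nabla F^U(w^*)=-\frac{\epsilon}{1-\epsilon}\nabla F^R(w^*)=O(\epsilon)$. By (F4), (F2) and $\nabla F^U(u^*)=0$, respectively,
$$w_t-w^*=O(q^t),\qquad u^*-w^*=O(\epsilon),\qquad \epsilon\nabla F^R(u^*)=\nabla F(u^*).\tag{4}$$

### A.2 Results for deterministic gradient descent

#### A.2.1 Quasi-Newton

We need only two standard properties of L-BFGS, both of which also appear in WDD.

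**Lemma 1** (Secant equation and upper bound). *$B_js_j=y_j$ and $0\prec B_j\preceq(m+1)LI$.*

*Proof.* By (F3), $0<\sigma\le L$. Let $B\succ0$. By Cauchy–Schwarz, the first two terms of (2) form a matrix between $0$ and $B$ with kernel $\mathbb Rs$. By (F3), the third term lies between $0$ and $LI$ and is positive on $s$. It also maps $s$ to $y$. So each update preserves positive definiteness, adds at most $LI$, and yields a matrix mapping $s$ to $y$. If $s_j=0$, the secant equation is trivial. ∎

#### A.2.2 Proof of Theorem 1

Define
$$e_t=s_t-(u^*-w^*),\qquad V(e)=F(u^*+e)-F(u^*)-\nabla F(u^*)^\top e .$$
The function $V$ is $\mu$-strongly convex and $L$-smooth, with minimum $V(0)=0$.

We prove that $e_t=O(\epsilon\rho^t)$ for any schedule whose blocks have length at most $T_0$. This suffices, because retraining is the schedule with blocks of length one, and $w^I_t-w^U_t$ is the difference of the vectors $e_t$ for the two schedules.

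**Step 1: A block is one preconditioned step.** Let $j\le t<j'$. The secant equation gives $\hat y_t=y_j+B_j(e_t-e_j)$. Subtracting the update of $w_t$ from (1) yields
$$e_{t+1}=e_t-\frac{\eta}{1-\epsilon}\Big[B_j(e_t-e_j)+y_j-\epsilon\nabla F^R(w^I_t)+\epsilon\nabla F(w_t)\Big].\tag{5}$$
By (4), the last three terms satisfy
$$\begin{aligned}
y_j&=\nabla F(u^*+e_j)+O\big(q^j(\|e_j\|+\epsilon)\big),\\
\epsilon\nabla F^R(w^I_t)&=\nabla F(u^*)+O\big(\epsilon(\|e_t\|+q^j)\big),\\
\epsilon\nabla F(w_t)&=O(\epsilon q^j).
\end{aligned}$$
For the first line, use Assumption 4 to replace $w_j$ by $w^*$ in $y_j=\int_0^1\nabla^2F(w_j+xs_j)s_j\,dx$, and note that $w^*+s_j=u^*+e_j$. For the second, use $w^I_t-u^*=e_t+(w_t-w^*)$.

Put $E_j=(\epsilon+q^j)\|e_j\|+\epsilon q^j$. Since $B_j$ is bounded and $1/(1-\epsilon)=1+O(\epsilon)$, equation (5) becomes
$$e_{t+1}-e_j=(I-\eta B_j)(e_t-e_j)-\eta\nabla V(e_j)+O(\epsilon\|e_t\|+E_j).\tag{6}$$
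A block has at most $T_0$ steps, so (6) first gives
$$e_t=O(\|e_j\|+\epsilon q^j)\qquad(j\le t\le j').\tag{7}$$
The remainder in (6) is therefore $O(E_j)$. Solving the linear recursion gives
$$e_{j'}=e_j-Q_j\nabla V(e_j)+O(E_j),\qquad Q_j=\eta\sum_{k=0}^{j'-j-1}(I-\eta B_j)^k.\tag{8}$$

**Step 2: The step descends.** By Lemma 1 and (3), the eigenvalues of $I-\eta B_j$ lie in $[-\beta,1]$, where $\beta=\max(0,\eta L(m+1)-1)<1$. For $x$ in this interval, a sum $1+x+x^2+\cdots$ of at most $T_0$ terms lies in $[1-\beta,T_0]$. So the eigenvalues of $Q_j$ lie in $[\eta(1-\beta),\eta T_0]$, and
$$Q_j-\tfrac L2Q_j^2\succeq cI,\qquad c=\eta(1-\beta)\big(1-\tfrac12\eta LT_0\big)>0 .$$
By (F1) and (F2),
$$V\big(e-Q_j\nabla V(e)\big)\le V(e)-c\|\nabla V(e)\|^2\le(1-\mu c)^2\,V(e).$$
Let $N=\sqrt V$. By (F2), $N(e)$ is comparable to $\|e\|$. Also by (F2), $\|\nabla N\|\le\sqrt{L/2}$ away from $0$, so $N$ is Lipschitz. Hence (8) gives, for a constant $C_1$,
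$$N(e_{j'})\le(1-\mu c+C_1\epsilon+C_1q^j)\,N(e_j)+C_1\epsilon q^j .$$

**Step 3: Iterate.** Put $\gamma=1-\mu c/2$, which exceeds $q$ because $c<\eta$. Take $\delta\le\mu c/(2C_1)$. Then
$$P_j:=N(e_j)+\frac{C_1}{\gamma-q}\,\epsilon q^j\qquad\text{satisfies}\qquad P_{j'}\le(\gamma+C_1q^j)P_j.\tag{9}$$
By (4), $P_0=O(\epsilon)$. The product $\prod_{i\ge0}(1+C_1q^i/\gamma)$ is finite, and at least $j/T_0$ blocks precede $j$. Thus $P_j=O(\epsilon\rho^j)$ with $\rho=\gamma^{1/T_0}$, and (7) gives $e_t=O(\epsilon\rho^t)$ for every $t$. ∎

*Proof of Proposition 1.* Condition (3) entered only in Step 2. A block of length one has $Q_j=\eta I$, so for such blocks Step 2 holds without (3), with $c=\eta(1-\eta L/2)>0$. This gives $e_t=O(\epsilon\rho^t)$ for retraining at all times, and for DeltaGrad at $t=j_0$. By (7), each later block multiplies $\|e_j\|+\epsilon q^j$ by at most a constant. ∎

#### A.2.3 Proof of Theorem 2

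We make $s_t$ point almost along a flat direction. L-BFGS then underestimates the curvature of the steep direction, and every period overshoots in that direction.

Multiplying the losses by $\eta$, we may assume $\eta=1$, so $2/T_0<L<2$. We will choose, in this order:

- a small $\theta_0\le1/2$;
- a number $b\in(2/T_0,L)$ with $b\ne1$;
- a small $a>0$;
- a large $M$.

Put $\alpha=r/(n-r)$ and $\delta=a/2$, so that $\alpha\le a$. In this proof, implied constants depend only on $T_0$ and $m$.

**The losses.** Let $H=\operatorname{diag}(a,b)$, $z^*=(1,0)$, $\zeta=\theta_0\sqrt{a/b}$ and $w_0=(3M/a,0)$. Choose a smooth function $\chi$ supported in the unit disc with $\nabla\chi(0)=(a-1,-\zeta)$. Set
$$\phi(w)=-w^\top Hz^*+M\chi\Big(\frac{w-w_0}{M}\Big),\qquad 
F_i(w)=\tfrac12w^\top Hw+\begin{cases}-\phi(w),&i\in R,\\ \alpha\phi(w),&i\notin R.\end{cases}$$
Then $F(w)=\frac12w^\top Hw$, so $c_0=0$ and $w_t=(1-a)^tw_0$.

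For large $M$ we have $\|\nabla^2\phi\|\le\min(a/2,L-b)$. Assumption 2 then holds with $\mu=a/2$, provided $a\le\min(b,2-L)$. Assumption 3 holds uniformly in $n$ and $r$, because $w_t$ and $\nabla\phi$ are bounded.

Write $s_t=\alpha z_t$. The bump $\chi$ serves only to give $z_1=-\nabla\phi(w_0)=(1,\zeta)$. For $t\ge1$ we have $\|w_t-w_0\|\ge3M$, so $w^I_t$ avoids the bump as long as $\|z_t\|\le M$. In that case (1) reads
$$z_{t+1}=z_t-\tilde B_jz_t+Hz^*,\qquad \tilde B_j=(1+\alpha)B_j-\alpha H.\tag{10}$$
This recursion does not involve $M$. We show below that its solution is bounded uniformly in $\alpha\le a$, so it describes the algorithm once $M$ is large.

The secant equation gives $\tilde B_jz_j=Hz_j$. Therefore $z_t=(1,\zeta(1-b)^{t-1})$ for $1\le t\le j_0$. Retraining obeys this formula for all $t\ge1$. For exact $j\ge j_0$,
$$z_{j'}=z_j-QH(z_j-z^*),\qquad Q=\sum_{k<T_0}(I-\tilde B_j)^k.\tag{11}$$

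At exact iterations write $z=x\cdot(1,\tau)$, with $\tau=\theta\sqrt{a/b}$. We prove by induction that $|x-1|\le1/2$ and $|\theta|\le\theta_0$. This holds at iterations $1,\dots,j_0$. Suppose it holds up to an exact iteration $j\ge j_0$.

**The quasi-Hessian.** Rescaling a pair does not change (2), so take $s=(1,\tau)$ and $y=(a,b\tau)$. Then $y^\top s=a(1+\theta^2)$. In two dimensions, the output of (2) is
$$\frac{yy^\top}{y^\top s}+\psi\,\nu\nu^\top,\qquad \nu=(-\tau,1),\quad\psi=\frac{\det B}{s^\top Bs},$$
and its determinant is $\psi\,y^\top s$.

The first update has $\psi\le\sigma\le2a$. For a later update, let bars denote the preceding one. Then $\det B=\bar\psi\,\bar y^\top\bar s$ and $s^\top Bs\ge(\bar y^\top s)^2/\bar y^\top\bar s$, so
$$\psi\le\bar\psi\Big(\frac{1+\bar\theta^2}{1+\theta\bar\theta}\Big)^2\le3\bar\psi .$$
Thus the last update has $\psi=O(a)$. With $x,\tau,\theta$ now referring to $z_j$, both $B_j$ and $\tilde B_j$ have the form
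$$\begin{pmatrix}O(a)&O(|\tau|)\\ O(|\tau|)&\dfrac{b\theta^2}{1+\theta^2}+O(a)\end{pmatrix}.\tag{12}$$

**One period.** Define
$$\lambda(\theta)=b\sum_{k<T_0}\Big(1-\frac{b\theta^2}{1+\theta^2}\Big)^k-1 .$$
Since $\tau^2=O(a\theta^2)$, formula (12) gives
$$Q_{11}=T_0+O(a),\qquad Q_{12}=Q_{21}=O(|\tau|),\qquad bQ_{22}=1+\lambda(\theta)+O(a).$$
Substitute these and $H(z_j-z^*)=(a(x-1),\,bx\tau)$ into (11). With primes referring to $z_{j'}$, we get
$$x'-1=(1-aT_0)(x-1)+O(a^2)+O(a\theta^2),\qquad \theta'=-\big(\lambda(\theta)+O(a)\big)\theta.\tag{13}$$
The second formula uses $x'/x=1+O(a)$, which follows from the first.

**Choice of parameters.** At $b=2/T_0$ we have $\lambda(0)=1$, and $\lambda(\theta)<1$ for $\theta\ne0$. Choose $\theta_0$ so small that the term $O(a\theta^2)$ in (13) is at most $a/2$ in absolute value and that, at $b=2/T_0$,
$$\min_{|\theta|\le\theta_0}\lambda(\theta)>\tfrac12,\qquad \max_{|\theta|\le\theta_0}|\theta|\lambda(\theta)<\theta_0 .$$
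Choose $b>2/T_0$ close enough to $2/T_0$ that both strict inequalities persist. Now $\lambda(0)=bT_0-1>1$, so $\lambda>1$ on some interval $[-\theta_1,\theta_1]$ with $\theta_1>0$.

For small enough $a$, (13) and $T_0\ge2$ then give
$$|x'-1|\le\tfrac12,\qquad|\theta'|\le\theta_0,\qquad\theta'/\theta\le-\tfrac12,\qquad\text{and}\quad|\theta'|\ge|\theta|\ \text{ if }|\theta|\le\theta_1 .$$
The first two inequalities close the induction. Together with (10) and (12), they bound all $z_t$. The last two show that, from $j_0$ on, $\theta$ alternates in sign and
$$|\theta|\ge\min\big(\theta_0|1-b|^{j_0-1},\ \theta_1/2\big)>0 .$$

**Assumption 5.** It is trivial for $m=1$. For $m\ge2$, consider the last two vectors $z$ of any history. Either they are the fixed independent pair $z_{j_0-1},z_{j_0}$, or their slopes have opposite signs and are bounded away from zero. In both cases their determinant is bounded away from zero. All $z_t$ are bounded, so Assumption 5 holds with $c_1$ independent of $n$, $r$ and the history.

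**The error.** At exact iterations $t\geq j_0$, the second coordinate of $z_t$ is bounded away from zero, uniformly in $n$ and $r$. Its counterpart for retraining is $\zeta(1-b)^{t-1}$, which tends to zero. Since $\alpha\ge r/n$, the lower bound follows. If $T_0=2$, each remaining iterate is obtained by one exact step, which multiplies the second coordinate by $1-b\ne0$. ∎

### A.3 Results for stochastic gradient descent

#### A.3.1 Proof preliminaries

We use the vector Bernstein inequality (Smale and Zhou, 2007, Lemma 2). Let $X_1,\dots,X_S$ be i.i.d. in a Hilbert space, with $\|X_1\|\le K$ and $\mathbb E\|X_1\|^2\le v^2$. Then, with probability at least $1-2e^{-x}$,
$$\Big\|\frac1S\sum_kX_k-\mathbb EX_1\Big\|\le v\sqrt{2x/S}+2Kx/S .$$
We take $x=3\sqrt S$ and write $h=S^{-1/4}$, so the right side is $O(vh+Kh^2)$.

#### A.3.2 Proof of Theorem 3

Put $\kappa=\sqrt\epsilon\,h+h^2$. The last two statements of (4) still hold, and $\nabla F_i(w^*)$ and $\nabla F_i(u^*)$ are $O(1)$. The batch $\mathcal B_t$ is independent of the iterates at time $t$. Conditionally on the past, Bernstein's inequality gives
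$$\epsilon_t=\epsilon+O(\kappa),\qquad \nabla d_t(u^*)=\nabla F(u^*)+O(\kappa),\qquad\nabla f_t(w^*)=O(h),$$
$$y_t=\nabla F(w^I_t)-\nabla F(w_t)+O(h\|s_t\|),$$
and the analogue of the last estimate for retraining. For $S\ge3$, these five estimates hold for all $t<T$ except with probability at most $10Te^{-3\sqrt S}\le2Te^{-2\sqrt S}$. We work on this event, with $\epsilon$ and $h$ small enough that $\epsilon_t\le1/2$.

By (F4) applied to $f_t$, we have $\|w_{t+1}-w^*\|\le q\|w_t-w^*\|+O(h)$. So $w_t-w^*$ and $\nabla f_t(w_t)$ are $O(q^t+h)$. Lemma 1 still applies, since each pair satisfies (F3).

Equation (5) holds with the substitutions of Section 3. The gradient $\nabla d_t$ is $\epsilon_tL$-Lipschitz, and $\epsilon h\le\kappa\le2h$. Hence the three estimates following (5) become
$$\begin{aligned}
y_j&=\nabla F(u^*+e_j)+O\big((q^j+h)\|e_j\|+\epsilon q^j+\kappa\big),\\
\nabla d_t(w^I_t)&=\nabla F(u^*)+O\big((\epsilon+h)\|e_t\|+\epsilon q^j+\kappa\big),\\
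\epsilon_t\nabla f_t(w_t)&=O(\epsilon q^j+\kappa).
\end{aligned}$$
Thus (6) holds with remainder $O((\epsilon+h)\|e_t\|+E_j)$, where now
$$E_j=(\epsilon+h+q^j)\|e_j\|+\epsilon q^j+\kappa .$$
As before, this gives (7) with an added $O(\kappa)$, and then (8).

Step 2 applies to the same function $V$. For $\epsilon+h$ small enough, (9) becomes
$$P_{j'}\le(\gamma+C_1q^j)P_j+C_1\kappa .$$
The product of the factors $\gamma+C_1q^j$ over any $k$ consecutive blocks is $O(\gamma^k)$. Hence $P_j=O(\epsilon\rho^j+\kappa)$, and so $e_t=O(\epsilon\rho^t+\kappa)$ for $t\le T$. The same bound holds for retraining, and subtracting the two proves the theorem. ∎
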